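# Online Learning via Offline Local Search: Applications to Submodular Matching and Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online learning for combinatorial problems whose best approximation algorithms use local search. We show that a local search can be made online, at the same approximation factor, whenever its analysis has bounded degree in the optimal solution. The learner maintains moments of the unknown optimum and plays a random walk driven by them.

Our main theorem goes beyond the factor of the underlying local search. For monotone submodular rewards on the matchings of an arbitrary graph, we give a polynomial-time algorithm with $O(\sqrt T)$ approximate regret at the factor $1/2+10^{-7}$. It plays only matchings and observes only one noisy reward per round. Greedy attains $1/3$ for this problem, and the best published factor we know of is $1/2-\varepsilon$, even when the reward is given in advance. Against randomized benchmarks that rarely match any given pair of vertices, we obtain a factor approaching the optimal $1-1/e$.

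*Key words:* offline-to-online, local search, bandit feedback, submodular maximization, matchings, product ranking.

## 1. Introduction

A platform that places products in display slots, or pairs the participants of a market, chooses a matching in every round. The reward often has diminishing returns, changes over time, and is observed only for the matching that was chosen. The offline problem is NP-hard, so an efficient learner competes with a fraction $\gamma$ of the best matching in hindsight.

Niazadeh et al. (2021) obtain such learners from robust greedy algorithms, and their learners inherit the greedy factor. For submodular matching that factor is $1/3$ (Fisher et al. 1978). Local search along alternating paths achieves $1/2-\varepsilon$ (Lee et al. 2010, Feldman et al. 2011), but it does not fit their framework. A greedy stage has one fixed choice to compete with, whereas the right alternating path changes with the current matching. This raises two questions.

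> *Can local search be transformed into an efficient adversarial learning algorithm? Can the resulting learner have a better factor than the local search it came from?*

We answer the first question for all local searches of bounded degree, and the second for matchings.

**A transformation for local search.** An analysis of local search assigns weights to test moves, depending on the optimum $O$. Suppose each weight depends on at most $k$ elements of $O$. The weights are then linear in the indicators $\mathbf 1[A\subseteq O]$ with $|A|\le k$. We learn a vector $\mu$ in place of these indicators and use the resulting weights as the transition rates of a random walk. This gives $O(\sqrt T)$ regret with full information, and with bandit feedback at an arbitrarily small loss in the factor (Theorems 1 and 2).

**Learning matchings beyond one half.** Our main result is Theorem 3. Its proof uses the fact that only the *insertions* of the walk need to be compared with $O$. The *deletions* are driven by $\mu$, which the learner knows. Call a pair of vertices heavy if $\mu$ often matches it, and light otherwise.

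- An edge on a heavy pair is often replaced by a parallel edge, with nothing else deleted. A potential that depends on $\mu$ turns this into a gain over $1/2$ on the heavy part of $O$.
- On the light pairs we sample a monomer–dimer distribution. Conditioning it on two vertices being free changes it little. This gives the factor $0.55$ on the light part of $O$.

A mixture of the two plays exceeds $1/2$ for every $O$.

**Applications.** The theorem covers product ranking with general position effects and assignment markets with capacities. The monomer–dimer play alone gives a nearly optimal factor against benchmarks with capped exposure (Theorem 4).

*Table 1. Factors for monotone submodular rewards on matchings in a graph with $m$ edges.*

| Setting | Factor | Regret | Source |
|---|---|---|---|
| Offline, greedy | $1/3$ | n/a | Fisher et al. (1978) |
| Offline, local search | $1/2-\varepsilon$ | n/a | Lee et al. (2010), Feldman et al. (2011) |
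| Full information, bipartite | $0.30$ | $\mathrm{poly}(m)\sqrt T$ | See Section 1.1 |
| Full information | $k/(2k+1)$ | $m^{O(k)}\sqrt T$ | Theorem 1 |
| **Bandit** | $\mathbf{1/2+10^{-7}}$ | $\mathrm{poly}(m)\sqrt T$ | Theorem 3 |
| Bandit, benchmark with exposure cap $\tau$ | $1-1/e-8\tau^{1/3}$ | $O_\tau(m^{3/2}\sqrt T)$ | Theorem 4 |

Theorem 3 concerns what is possible in polynomial time. Its polynomials have degree of order $10^7$, so it is not a practical algorithm. We do not determine the optimal factor, and we do not treat the intersection of two arbitrary matroids.

### 1.1. Further Related Work

*Offline-to-online transformations.* Kakade et al. (2009) handle any approximation algorithm when rewards are linear. Benadè et al. (2026) transform local search for stochastic bandits. We pass through online linear optimization using the linearizations of Pedramfar and Aggarwal (2024), in the feasible form of Quinn and Aggarwal (2026). That step is standard, and our contribution is the construction of the linearizations.

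*Online submodular maximization.* The factor $1-1/e$ is known with bandit feedback for a cardinality constraint (Streeter and Golovin 2008), partition matroids (Wan et al. 2023) and general matroids (Wan and Zhang 2026). The last paper is the closest to ours. It learns a fractional base that drives a walk of single exchanges. For matchings, the best guarantee we could derive from published work combines the continuous learner of Niazadeh et al. (2021) with the contention resolution scheme of Bruggmann and Zenklusen (2019). It gives $0.4762(1-1/e)\approx0.30$ for bipartite graphs with full information. See Chekuri et al. (2026) for a recent account of the offline problem.

*Techniques.* Playing a fixed point of a learned deviation is due to Blum and Mansour (2007) and Gordon et al. (2008). Zhang et al. (2024) use averaged trajectories for this purpose, with deviations of low degree. Our moment polytope is a Sherali–Adams relaxation, and Christiano (2014) used pseudo-distributions in online learning. Potentials based on random subsets come from Filmus and Ward (2014). Our switching argument is classical for monomer–dimer systems (Heilmann and Lieb 1972), whose approximate independence was studied by Kahn and Kayll (1997).

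**Organization.** Section 2 gives the model and Section 3 defines the local searches we use. Sections 4 and 5 give the two transformations. Section 6 proves the main theorem and its applications. The appendix proves a lemma on monomer–dimer distributions.

## 2. Preliminaries and Notations

### 2.1. Offline Optimization and Approximations

Let $E$ be a ground set of size $m$ and $\mathcal C\subseteq2^E$ a feasible family. Let $\mathcal F$ be a class of rewards taking values in $[0,1]$ on $\mathcal C$. In *submodular matching*, $E$ is the edge set of a loopless multigraph without isolated vertices, and the feasible sets are its matchings. The rewards are nonnegative, monotone and submodular on $2^E$.

Write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Let $X^\theta$ be the random subset that keeps each element of $X$ independently with probability $\theta$.

Let $f$ be monotone and submodular. If weights $\rho_A\ge0$ cover every element of $O$ with total weight at least one, then

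$$\sum_A\rho_A\,f(A\mid Y)\ge f(O\mid Y).\tag{1}$$

To see this, order $O$ and use $f(A\mid Y)\ge\sum_{o\in A\cap O}f(o\mid Y\cup O_{<o})$.

### 2.2. Adversarial Online Learning and Approximations

An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$. In round $t$ the learner plays $S_t\in\mathcal C$. With *full information* it can then query $f_t$. With *bandit feedback* it sees only a number $Y_t\in[0,1]$ with conditional mean $f_t(S_t)$. Its $\gamma$-regret is

$$\gamma\max_{O\in\mathcal C}\sum_tf_t(O)-\mathbb E\sum_tf_t(S_t).$$

### 2.3. Feasible Linearizations

**Definition 1.** A *$\gamma$-linearization* consists of a polytope $\mathcal K\subseteq[0,1]^d$ of polynomial description size, a point $\mu^O\in\mathcal K$ for each $O\in\mathcal C$, a bound $B$, and two samplers. The samplers take $\mu\in\mathcal K$ and $\delta\in(0,1]$, run in time $\mathrm{poly}(m,1/\delta)$, and have no access to the reward.

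- The *play* is a random $S\in\mathcal C$.
- The *probe* is a random pair $(Z,\mathbf w)\in\mathcal C\times\mathbb R^d$ with $\|\mathbf w\|_2\le B$.

For all $f\in\mathcal F$ and $O\in\mathcal C$, the vector $g=\mathbb E[f(Z)\mathbf w]$ must satisfy

$$\langle g,\mu^O-\mu\rangle+\delta\ \ge\ \gamma f(O)-\mathbb Ef(S).\tag{2}$$

We will specify $g$ directly. Call $g$ *$C$-observable* if each coordinate is a sum of four terms of the form $\mathbb E[c\,(f(Z)-f(Z'))]$, some possibly zero. Here $|c|\le C$, the sets $Z,Z'$ are feasible, and $(c,Z,Z')$ can be sampled efficiently without $f$.

Such a $g$ has a probe with $B=8dC$. Choose a coordinate $j$, a term, and one of its two sets uniformly at random. Return that set with $\mathbf w=\pm8dc\,\mathbf e_j$, taking the plus sign for $Z$.

**Remark 1.** Replacing the samplers by ones within total variation distance $\zeta$ changes (2) by at most $\zeta(1+2B\sqrt d)$. Approximate sampling and finite precision can therefore be absorbed into $\delta$.

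## 3. Approximation Algorithms for the Offline Problem: Local Search

**Definition 2.** A *local search of degree $k$* has a starting solution and a family $\mathcal A$ of subsets of $E$, each of size at most $k$. For $S\in\mathcal C$ and $A\in\mathcal A$ it specifies a weight $\omega_S(A)\in[0,1]$ and a neighbor $S\oplus A\in\mathcal C$. Its potential is $\Phi_f(S)=C\,\mathbb Ef(Z_S)$, where $C>0$ is a constant and $Z_S$ is a random feasible set. The weights, neighbors and $Z_S$ are efficiently computable without $f$.

The search is *$\gamma$-certified* if, for all $f\in\mathcal F$ and $S,O\in\mathcal C$,

$$\sum_{A\in\mathcal A,\ A\subseteq O}\omega_S(A)\big[\Phi_f(S\oplus A)-\Phi_f(S)\big]\ \ge\ \gamma f(O)-f(S).\tag{3}$$

Inequality (3) implies that every local maximum of $\Phi_f$ is a $\gamma$-approximation. We put $d=|\mathcal A|$ and $\mu^O_A=\mathbf 1[A\subseteq O]$.

**Example 1 (Alternating paths).** Consider submodular matching. Add a vertex if necessary to make their number even. Then add a *null edge* between every two vertices, which all rewards ignore. Every matching now extends to a perfect matching of equal value. We may thus take $\mathcal C$ to be the perfect matchings and still play or probe any matching.

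We also assume $f(\emptyset)=0$. This loses nothing in (2) or (3), because $\gamma\le1$ and our left-hand sides involve only differences of rewards.

Let $\mathcal A$ be the set of matchings with at most $k$ edges. For a perfect matching $S$, let $R_S(A)$ be the set of edges of $S$ that touch $A$. Consider the disjoint union of $A$ and $R_S(A)$, in which a common edge counts as two parallel edges. Define

$$\omega_S(A)=\begin{cases}1&\text{if this union is a single cycle,}\\ 1/k&\text{if it is a single path and }|A|=k,\\ 0&\text{otherwise.}\end{cases}$$

We call the first two cases *cycle moves* and *path moves*. For these, $S\oplus A$ is $(S\setminus R_S(A))\cup A$, together with a null edge joining the two ends in the case of a path. Otherwise $S\oplus A=S$.

### 3.1. Moments and the Rates of Moves

We analyze Example 1 for all $\mu$ in a relaxation. Let $\mathcal K_k$ be the set of $\mu\in[0,1]^{\mathcal A}$ with $\mu_\emptyset=1$ and

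$$\sum_{e\ni u:\ A+e\in\mathcal A}\mu_{A+e}=\mu_A\qquad\text{whenever }|A|<k\text{ and }A\text{ does not cover }u.\tag{4}$$

This polytope contains $\mu^O$ for every perfect matching $O$. Write $x_e=\mu_{\{e\}}$. Let $y_{uv}$ be the sum of $x_e$ over the edges joining $u$ and $v$, and write $y(e)=y_{uv}$ for any such edge. Put $\varepsilon=1/k$.

**Lemma 1.** *Let $S,O$ be perfect matchings and let $\mu\in\mathcal K_k$.*

*(a) For each $o\in O$, we have $\sum_{A\ni o}\omega_S(A)\mu^O_A=1$.*

*(b) For each $a\in S$, we have $\sum_{A:\,a\in R_S(A)}\omega_S(A)\mu_A\le1+\varepsilon$. The moves with $R_S(A)=\{a\}$ contribute exactly $y(a)$ to this sum.*

*Proof.* (a) The disjoint union of $S$ and $O$ consists of cycles. If the cycle through $o$ has at most $k$ edges of $O$, it is the only move inside $O$ that contains $o$. Otherwise exactly $k$ path moves inside $O$ contain $o$, and no cycle move does.

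(b) Let $a$ join $u$ and $v$, and fix $i\in\{0,\dots,k\}$. Start from the path $a$, with $A=\emptyset$. Extend it $i$ times on the side of $u$ and then $k-i$ times on the side of $v$. Each extension adds to $A$ an edge at the current end, and splits the mass $\mu_A$ among the choices according to (4). The new edge either closes a cycle, in which case we stop, or reaches a new edge of $S$, which we append to the path.

Each cycle move through $a$ occurs as exactly one outcome. So does each path move through $a$ with exactly $i$ edges of $A$ on the side of $u$. There are no other outcomes. If the cycle moves have total mass $r$, these path moves therefore have total mass $1-r$. There are $k+1$ values of $i$, so the sum in (b) equals $r+(k+1)(1-r)/k\le1+\varepsilon$.

Finally, a move deletes only $a$ exactly when it consists of one edge joining $u$ and $v$. ∎

Let $\Phi$ be monotone and submodular, with $\Phi(\emptyset)=0$, and suppose that it ignores null edges. Writing $R=R_S(A)$, define

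$$\mathrm{Gain}_S^\Phi(\mu)=\sum_A\omega_S(A)\mu_A\,\Phi(A\mid S\setminus R),\qquad \mathrm{Loss}_S^\Phi(\mu)=\sum_A\omega_S(A)\mu_A\,\Phi(R\mid S\setminus R).$$

Then

$$\sum_A\omega_S(A)\mu_A\big[\Phi(S\oplus A)-\Phi(S)\big]=\mathrm{Gain}_S^\Phi(\mu)-\mathrm{Loss}_S^\Phi(\mu).\tag{5}$$

**Lemma 2.** *We have $\mathrm{Gain}^\Phi_S(\mu^O)\ge\Phi(O)-\Phi(S)$. Moreover, let $\mu\in\mathcal K_k$ and $X\subseteq S$, with $y(a)\ge\tau\ge0$ for all $a\in X$. Then*

$$\mathrm{Loss}_S^\Phi(\mu)\le(1+\varepsilon)\Phi(S)-\tau\Big[\Phi(X)-\sum_{a\in X}\Phi(a\mid S-a)\Big].$$

*Proof.* The first claim follows from $\Phi(A\mid S\setminus R)\ge\Phi(A\mid S)$, Lemma 1(a) and (1).

For the second, order $S$ with $X$ first and put $\lambda_a=\Phi(a\mid S_{<a})$. Submodularity gives $\Phi(R\mid S\setminus R)\le\sum_{a\in R}\lambda_a$. Use this bound when $|R|>1$ and the exact value when $|R|=1$. Lemma 1(b) then gives

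$$\mathrm{Loss}^\Phi_S(\mu)\le(1+\varepsilon)\sum_{a\in S}\lambda_a-\sum_{a\in S}y(a)\big[\lambda_a-\Phi(a\mid S-a)\big].$$

Every bracket is nonnegative. The $\lambda_a$ sum to $\Phi(S)$ over $S$ and to $\Phi(X)$ over $X$. ∎

**Example 1 (continued).** Take $\mu=\mu^O$ and $X=\emptyset$ in Lemma 2. By (5), the search is $\frac{k}{2k+1}$-certified, with potential $\frac k{2k+1}f$.

## 4. Online Algorithm under Full Information Feedback Structure

### 4.1. From Local Search to a Linearization

Fix a local search, a vector $\mu\in[0,1]^{\mathcal A}$ and an accuracy $\delta$.

> **Algorithm 1 (Walk).** Let $J=\lceil Cd/\delta\rceil$, and let $S^{(0)}$ be the starting solution. From a state $S$, move to $S\oplus A$ with probability $\omega_S(A)\mu_A/d$ for each $A$, and otherwise stay. Return $S^{(j)}$ for a uniformly random $j\in\{0,\dots,J-1\}$.

We do not need the walk to mix.

**Lemma 3.** *For every function $\Phi:\mathcal C\to[0,C]$, the output $S$ of Algorithm 1 satisfies*

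$$\mathbb E\sum_A\omega_S(A)\mu_A\big[\Phi(S\oplus A)-\Phi(S)\big]\le\delta.$$

*Proof.* The left side equals $\frac dJ\sum_{j<J}\mathbb E[\Phi(S^{(j+1)})-\Phi(S^{(j)})]$. This telescopes to at most $Cd/J$. ∎

**Proposition 1.** *A $\gamma$-certified local search of constant degree has a $\gamma$-linearization with $B=8dC$.*

*Proof.* Let $\mathcal K=[0,1]^{\mathcal A}$ and play the output $S$ of Algorithm 1. The vector $g_A=\mathbb E\big[\omega_S(A)(\Phi_f(S\oplus A)-\Phi_f(S))\big]$ is $C$-observable. By (3), $\langle g,\mu^O\rangle\ge\gamma f(O)-\mathbb Ef(S)$. By Lemma 3, $\langle g,\mu\rangle\le\delta$. ∎

### 4.2. The Algorithm and Its Regret

> **Algorithm 2 (Full information).** Set $\delta=1/T$ and $\eta=\sqrt{d/(2T)}/B$. In round $t$:
> 1. Let $\mu_t$ be the Euclidean projection of $\eta\sum_{s<t}\hat g_s$ onto $\mathcal K$.
> 2. Play a sample $S_t$ from the play sampler at $\mu_t$.
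> 3. Draw a probe $(Z_t,\mathbf w_t)$ at $\mu_t$ and set $\hat g_t=f_t(Z_t)\mathbf w_t$.

**Theorem 1 (Full information transformation).** *Given a $\gamma$-linearization, Algorithm 2 runs in polynomial time and has $\gamma$-regret at most $B\sqrt{2dT}+1$. In particular, a $\gamma$-certified local search of constant degree $k$ yields $\gamma$-regret $m^{O(k)}\sqrt T$.*

*Proof.* Step 1 is a convex quadratic program. It implements follow-the-regularized-leader with regularizer $\|\mu\|_2^2/(2\eta)$. The standard bound (Shalev-Shwartz 2012, Theorem 2.11) gives

$$\sum_t\langle\hat g_t,\mu^O-\mu_t\rangle\le\frac d{2\eta}+\eta\sum_t\|\hat g_t\|_2^2.\tag{6}$$

Given the past, the mean of $\hat g_t$ is the vector $g$ of Definition 1 for $f_t$ and $\mu_t$. Take expectations in (6) and apply (2) in every round. ∎

## 5. Online Algorithm under Bandit Information Feedback Structure

Probes are feasible, so the learner can play them.

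> **Algorithm 3 (Bandit).** Fix $\xi\in(0,1)$. Set $\delta=1/T$ and $\eta=\sqrt{\xi d/(2T)}/B$. In round $t$, compute $\mu_t$ as in Algorithm 2.
> - With probability $1-\xi$, use the play sampler and set $\hat g_t=0$.
> - With probability $\xi$, draw a probe $(Z_t,\mathbf w_t)$, play $Z_t$, and set $\hat g_t=Y_t\mathbf w_t/\xi$.

**Theorem 2 (Bandit transformation).** *Given a $\gamma$-linearization with $\gamma\le1$, Algorithm 3 runs in polynomial time and has $(\gamma-\xi)$-regret at most $B\sqrt{2dT/\xi}+1$.*

*Proof.* The conditional mean of $\hat g_t$ is unchanged, and $\mathbb E\|\hat g_t\|_2^2\le B^2/\xi$. Let $v_t$ be the expected value of $f_t$ under the play sampler at $\mu_t$. By (2) and (6),

$$\mathbb E\sum_tv_t\ge\gamma\sum_tf_t(O)-B\sqrt{2dT/\xi}-1.$$

Rewards are nonnegative, so the learner earns at least $(1-\xi)\,\mathbb E\sum_tv_t$. Finally, $(1-\xi)\gamma\ge\gamma-\xi$. ∎

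## 6. Applications to Matching Markets and Product Ranking

### 6.1. Application to Submodular Matching

**Theorem 3 (Online learning for submodular matching).** *For monotone submodular rewards on the matchings of any multigraph with $m$ edges, there is a polynomial-time algorithm with bandit feedback whose $(\frac12+10^{-7})$-regret is at most $\mathrm{poly}(m)\sqrt T$.*

We construct a linearization on $\mathcal K_k$, with

$$k=10^7,\qquad\varepsilon=10^{-7},\qquad\tau=10^{-4}.$$

Fix $\mu\in\mathcal K_k$. An edge $e$ is *heavy* if $y(e)>\tau$ and *light* otherwise. Write $X_H$ and $X_L$ for the heavy and light parts of a set $X$. This classification may change between rounds, which is harmless because (2) is proved separately for each $\mu$.

#### 6.1.1. Heavy Edges

**Proposition 2.** *Let $S$ be the output of Algorithm 1 for Example 1, with $C=1$. There is a $1$-observable vector $g^H$, with three terms per coordinate, such that for every perfect matching $O$,*

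$$\langle g^H,\mu^O-\mu\rangle+\delta\ \ge\ \frac{1-\varepsilon}2f(O)+3\cdot10^{-6}f(O_H)-\mathbb Ef(S).$$

*Proof.* We use three monotone submodular potentials:

$$\Phi_1(X)=f(X),\qquad\Phi_2(X)=f(X_L),\qquad\Phi_3(X)=2\,\mathbb Ef\big(X_H^{1/2}\big).$$

First fix a perfect matching $S$. Put $N_i=\mathrm{Gain}_S^{\Phi_i}(\mu^O)-\mathrm{Loss}_S^{\Phi_i}(\mu)$, with the gain evaluated at $\mu^O$ and the loss at $\mu$. Define

$$D=\sum_{a\in S_H}f(a\mid S-a),\qquad\Delta=f(S_H)-D\ge0.$$

Deleting a set $X$ from a subset of $S$ that contains it costs at least $\sum_{a\in X}f(a\mid S-a)$. Hence

$$f(S_L)\le f(S)-D,\qquad\mathbb Ef\big(S_H^{1/2}\big)\le f(S_H)-D/2=\Delta+D/2.\tag{7}$$

Apply Lemma 2 to $\Phi_1$ with $X=S_H$, and to $\Phi_2$ with $X=\emptyset$. Together with (7), this gives

$$N_1\ge f(O)-2(1+\varepsilon)f(S)+\tau\Delta,\tag{8}$$

$$N_2\ge f(O_L)-2(1+\varepsilon)\big(f(S)-D\big).\tag{9}$$

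For $\Phi_3$ we bound the gain directly. A move $A$ is disjoint from $S\setminus R$, where $R=R_S(A)$, so the two sets are subsampled independently. By (1) and submodularity,

$$\Phi_3(A\mid S\setminus R)=2\,\mathbb Ef\big(A_H^{1/2}\mid(S_H\setminus R)^{1/2}\big)\ge\mathbb Ef\big(A_H\mid S_H^{1/2}\big).$$

Lemma 1(a) and (1) now give $\mathrm{Gain}_S^{\Phi_3}(\mu^O)\ge f(O_H)-\mathbb Ef(S_H^{1/2})$. By Lemma 2, the loss is at most $2(1+\varepsilon)\mathbb Ef(S_H^{1/2})$. Using (7),

$$N_3\ge f(O_H)-3(1+\varepsilon)(\Delta+D/2).\tag{10}$$

Add $4/3$ times (10) to (9). The terms in $D$ cancel, and $f(O_L)+f(O_H)\ge f(O)$, so

$$N_2+\tfrac43N_3\ge f(O)+\tfrac13f(O_H)-2(1+\varepsilon)f(S)-4(1+\varepsilon)\Delta.$$

Multiply by $\kappa=\tau/5$ and add (8). The coefficient of $\Delta$ is then nonnegative, and we drop that term. Define

$$\Phi=\frac{\Phi_1+\kappa\Phi_2+\frac43\kappa\Phi_3}{2(1+\varepsilon)(1+\kappa)}.$$

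We have shown that

$$\mathrm{Gain}_S^\Phi(\mu^O)-\mathrm{Loss}_S^\Phi(\mu)\ge\frac{f(O)}{2(1+\varepsilon)}+\frac{\kappa\,f(O_H)}{6(1+\varepsilon)(1+\kappa)}-f(S).\tag{11}$$

The coefficients of $f(O)$ and $f(O_H)$ are at least $(1-\varepsilon)/2$ and $3\cdot10^{-6}$.

Now let $S$ be the output of the walk, and set

$$g^H_A=\mathbb E\big[\omega_S(A)\,\Phi(A\mid S\setminus R_S(A))\big].$$

Each potential contributes one difference of rewards at subsets of the matching $S\oplus A$, with coefficient at most one. So $g^H$ is observable as claimed.

By definition, $\langle g^H,\mu^O\rangle=\mathbb E\,\mathrm{Gain}_S^\Phi(\mu^O)$. Since $0\le\Phi\le1$ on matchings, Lemma 3 and (5) give

$$\langle g^H,\mu\rangle=\mathbb E\,\mathrm{Gain}_S^\Phi(\mu)\le\mathbb E\,\mathrm{Loss}_S^\Phi(\mu)+\delta.$$

Taking expectations in (11) completes the proof. ∎

#### 6.1.2. Light Edges

We keep the parameters general here, for later use. Let $x\ge0$ be a vector on the edges of a multigraph. Suppose that every weighted degree $\deg_x(u)$ is at most one and every pair has $y_{uv}\le\tau$.

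We first make all degrees equal to one. Let $K=\lceil1/\tau\rceil$ and take $K+1$ copies of the weighted graph. Join every two copies of each vertex $u$ by an edge of weight $(1-\deg_x(u))/K$. Pair weights remain at most $\tau$. We identify the original graph with the first copy and let $f$ ignore all other edges.

Fix $\Lambda>0$ with $\Lambda\tau<1$. The *monomer–dimer distribution* on all matchings of the enlarged graph is

$$\pi(S)\propto\prod_{e\in S}\Lambda x_e.$$

We play the restriction of $S\sim\pi$ to the first copy.

This play is efficient by a theorem of Jerrum and Sinclair (1989). For a graph with rational activities at most one, the monomer–dimer distribution can be sampled to total variation error $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. To apply it, merge parallel edges into one edge of activity $\Lambda y_{uv}<1$, and afterwards choose among them in proportion to $x$.

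Choose positive numbers $p$ and $M$ with

$$p(1+\Lambda\tau+\Lambda p)\ge\frac{1+\Lambda\tau}{1-\Lambda\tau},\qquad M\ge1+3\Lambda\tau+\Lambda p,\tag{12}$$

and put

$$\beta=\Lambda/M^2,\qquad\nu=\Lambda\sqrt{2\tau p}/M.$$

Let $\chi_u$ indicate that $u$ is free (unmatched) in $S\sim\pi$. The next lemma is proved in the appendix.

**Lemma 4.** *Let $u\ne v$. Let $\phi$ be a function on matchings with values in $[0,b]$ that is nonincreasing under inclusion. Then*

$$\Lambda\,\mathbb E[\chi_u\chi_v\phi(S)]\ge\beta\big(\mathbb E\phi(S)-\nu b\big).$$

**Proposition 3.** *There is a $\Lambda$-observable vector $g^L$, indexed by the original edges and with one term per coordinate, such that for every matching $O$ of the original graph,*

$$\langle g^L,\mathbf 1_O-x\rangle\ge(1-e^{-\beta})(1-\nu)f(O)-\mathbb E_\pi f(S).$$

*Proof.* For $\theta\in[0,1]$ and an original edge $e$ joining $u$ and $v$, define

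$$h(\theta)=\mathbb Ef(S^\theta),\qquad g_e(\theta)=\Lambda\,\mathbb E\big[\chi_u\chi_vf(e\mid S^\theta)\big].$$

If $u$ and $v$ are free in a matching $N$, then $\pi(N+e)=\Lambda x_e\pi(N)$. Therefore

$$h'(\theta)=\mathbb E\sum_{e\in S}f\big(e\mid(S-e)^\theta\big)=\sum_ex_eg_e(\theta).\tag{13}$$

Order $O$. For $e\in O$ and a matching $N$, let $\phi_e(N)=\mathbb Ef(e\mid N^\theta\cup O_{<e})$. This function is nonincreasing, with values in $[0,b_e]$ for $b_e=f(e\mid O_{<e})$. Telescoping gives

$$\sum_{e\in O}b_e=f(O),\qquad\sum_{e\in O}\mathbb E\phi_e(S)=\mathbb Ef(O\mid S^\theta)\ge f(O)-h(\theta).$$

Submodularity gives $g_e(\theta)\ge\Lambda\mathbb E[\chi_u\chi_v\phi_e(S)]$. Lemma 4, which does not require $x_e>0$, then yields

$$\sum_{e\in O}g_e(\theta)\ge\beta\big((1-\nu)f(O)-h(\theta)\big).\tag{14}$$

Set $g^L_e=\int_0^1e^{\beta(\theta-1)}g_e(\theta)\,d\theta$. By (13), (14) and $h(0)=0$,

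$$\langle g^L,\mathbf 1_O-x\rangle\ge\int_0^1e^{\beta(\theta-1)}\big[\beta(1-\nu)f(O)-\beta h(\theta)-h'(\theta)\big]d\theta=(1-e^{-\beta})(1-\nu)f(O)-h(1).$$

To observe $g^L_e$, draw $S\sim\pi$ and a uniform $\theta$. Use the coefficient $c=\Lambda e^{\beta(\theta-1)}\chi_u\chi_v$ and the sets $S^\theta+e$ and $S^\theta$, restricted to the first copy. Both sets are matchings when $c\ne0$. When $c=0$, use the empty matching for both. ∎

#### 6.1.3. Proof of Theorem 3

Apply Proposition 3 to the subgraph of light edges and the matching $O_L$. The weighted degrees are at most one by (4).

Take $\Lambda=100$, $p=0.097$ and $M=10.8$. Both conditions in (12) hold, since $0.097\cdot10.71>1.03>1.01/0.99$ and $10.8>10.73$. We get $\beta>0.857$ and $\nu<0.041$. Hence

$$(1-e^{-\beta})(1-\nu)>0.575\cdot0.959>0.55.$$

Place $g^L$ on the coordinates $\{e\}$ with $e$ light, and set its other coordinates to zero. Then

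$$\langle g^L,\mu^O-\mu\rangle\ge0.55f(O_L)-\mathbb E_\pi f(S).\tag{15}$$

Let $q=5\cdot10^{-6}$. Use the monomer–dimer play with probability $q$, and the walk otherwise. The vector $g=(1-q)g^H+qg^L$ is $100$-observable.

We have $(1-q)\cdot3\cdot10^{-6}\ge0.55q$ and $f(O_H)+f(O_L)\ge f(O)$. So Proposition 2 and (15) give (2) with factor

$$(1-q)\frac{1-\varepsilon}2+0.55q\ \ge\ \frac12+0.05q-\frac\varepsilon2\ =\ \frac12+2\cdot10^{-7}.$$

The dimension $d$, the bound $B=800d$ and the description of $\mathcal K_k$ are polynomial in $m$. Theorem 2 with $\xi=10^{-7}$ completes the proof. ∎

**Remark 2.** The theorem also gives the same expected factor offline, with value queries only on matchings. Normalize $f$ and divide it by $m\max_ef(e)$, so that the optimum lies in $[1/m,1]$. Run the learner on this reward for polynomially many rounds, with $\xi=10^{-8}$, and return its best play.

### 6.2. Application to Product Ranking and Assignment with Capacities

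*Problem definition.* A platform assigns products to positions and displays each product at most once. The click probability of consumer $t$ is an arbitrary monotone submodular function of the displayed product–position pairs. For example, it may be $W/(1+W)$, where $W$ is a sum of consumer-specific weights $w_{t,ij}$ over the displayed pairs. The platform sees only whether a click occurred.

In the sequential model used by Niazadeh et al. (2021), all consumers scan the positions in the same order. Repeated products can then be removed at no cost, and Wan et al. (2023) obtain the factor $1-1/e$. Here consumers may attend to different positions, so the constraints on products and on positions both matter.

**Corollary 1.** *The guarantee of Theorem 3 holds for this ranking problem. It also holds for monotone submodular rewards on $b$-matchings, and on the common independent sets of two explicitly presented transversal matroids.*

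*Proof.* A ranking is a bipartite matching, and the click is an unbiased observation of its reward.

For $b$-matchings, split each vertex into as many copies as its capacity, capped at its degree. Copy each edge between all copies of its ends. For transversal matroids, copy each element between every pair of slots that it may occupy in the two presentations.

In both cases, give a set of copies the reward of the set of their originals. This preserves monotonicity and submodularity. The sets of originals that arise from matchings are exactly the feasible sets. ∎

### 6.3. Application to Benchmarks with Capped Exposure

A platform may want to compete with rotations of rankings in which no product holds any one position too often. Call a distribution over matchings *$\tau$-capped* if it matches each pair of vertices with probability at most $\tau$. The cap applies only to the benchmark.

**Theorem 4 (Online learning against capped benchmarks).** *Fix $0<\tau\le10^{-3}$. There is a polynomial-time algorithm with bandit feedback such that, for every $\tau$-capped distribution $\mathcal D$,*

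$$\mathbb E\sum_tf_t(S_t)\ge\Big(1-\frac1e-8\tau^{1/3}\Big)\mathbb E_{O\sim\mathcal D}\sum_tf_t(O)-O\big(\tau^{-5/6}m^{3/2}\sqrt T\big).$$

*Proof.* Work in the graph without null edges. Let $\mathcal K$ be the set of $x\ge0$ with degrees at most one and pair weights at most $\tau$. It contains $\mathbb E_{\mathcal D}\mathbf 1_O$.

Put $s=\tau^{1/3}$, $\Lambda=s^{-2}$, $p=s(1+2s)$ and $M=(1+4s)/s$. Since $s\le0.1$, we have $\Lambda p^2=(1+2s)^2\ge(1+s)/(1-s)$ and $M\ge1+3s+\Lambda p$. So (12) holds. Moreover, $1-8s\le\beta\le1$ and $\nu\le2s$. By concavity of $1-e^{-\beta}$,

$$(1-e^{-\beta})(1-\nu)\ge(1-1/e)(1-10s).$$

Average Proposition 3 over $O\sim\mathcal D$. This gives (2) with comparator point $\mathbb E_{\mathcal D}\mathbf 1_O$ and benchmark $\mathbb E_{\mathcal D}f(O)$. The proof of Theorem 2 now applies with $d=m$, $B=8m\Lambda$ and $\xi=s$. ∎

The limit $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Given an instance of maximum $r$-coverage with $r\ge1/\tau$, put a copy of every set on every pair of $K_{r,r}$. Placing an optimal cover on a uniformly random perfect matching gives a $\tau$-capped benchmark. Run on this fixed reward, a learner with a larger constant factor would approximate maximum coverage better than $1-1/e$, which is NP-hard (Feige 1998).

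## References

- Benadè, G., R. Das, T. Lavastida. 2026. Offline local search for online stochastic bandits. arXiv:2604.09423.
- Blum, A., Y. Mansour. 2007. From external to internal regret. *JMLR* 8.
- Bruggmann, S., R. Zenklusen. 2019. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. arXiv:1905.08658.
- Chekuri, C., L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen. 2026. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.
- Christiano, P. 2014. Online local learning via semidefinite programming. *STOC*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45.
- Feldman, M., J. Naor, R. Schwartz, J. Ward. 2011. Improved approximations for k-exchange systems. *ESA*.
- Filmus, Y., J. Ward. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43.
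- Fisher, M., G. Nemhauser, L. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study* 8.
- Gordon, G., A. Greenwald, C. Marks. 2008. No-regret learning in convex games. *ICML*.
- Heilmann, O., E. Lieb. 1972. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25.
- Jerrum, M., A. Sinclair. 1989. Approximating the permanent. *SIAM J. Comput.* 18.
- Kahn, J., P. M. Kayll. 1997. On the stochastic independence properties of hard-core distributions. *Combinatorica* 17.
- Kakade, S., A. Kalai, K. Ligett. 2009. Playing games with approximation algorithms. *SIAM J. Comput.* 39.
- Lee, J., M. Sviridenko, J. Vondrák. 2010. Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.* 35.
- Niazadeh, R., N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. 2021. Online learning via offline greedy algorithms: Applications in market design and optimization. arXiv:2102.11050.
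- Pedramfar, M., V. Aggarwal. 2024. From linear to linearizable optimization. *NeurIPS*.
- Quinn, C. J., V. Aggarwal. 2026. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- Shalev-Shwartz, S. 2012. Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4.
- Streeter, M., D. Golovin. 2008. An online algorithm for maximizing submodular functions. *NeurIPS*.
- Wan, Z., J. Zhang, W. Chen, X. Sun, Z. Zhang. 2023. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*.
- Wan, Z., Z. Zhang. 2026. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627.
- Zhang, B. H., I. Anagnostides, G. Farina, T. Sandholm. 2024. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*.

## Appendix. Proof of Lemma 4

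We work in the enlarged graph, where $\sum_zy_{uz}=1$, $y_{uz}\le\tau$ and $y_{uu}=0$. Let $p_u=\mathbb E\chi_u$.

*Step 1: covariances.* We claim that

$$\sum_{z\ne u}|\mathrm{Cov}(\chi_u,\chi_z)|\le p_u.\tag{16}$$

Let $S,S'$ be independent samples from $\pi$, and put $I_z=\chi_z(S)-\chi_z(S')$. Then $2\,\mathrm{Cov}(\chi_u,\chi_z)=\mathbb E[I_uI_z]$.

We have $I_u\ne0$ exactly when $u$ is an end of a path component of $S\triangle S'$. On this event, exchange the edges of that path between $S$ and $S'$. This is a probability-preserving involution. It negates $I$ at the two ends of the path and changes no other value of $I$.

All contributions to $\mathbb E[I_uI_z]$ therefore cancel, except those in which $z$ is the other end. These exceptional events are disjoint for different $z$. Their total probability is $\Pr[I_u\ne0]=2p_u(1-p_u)$, which proves (16).

*Step 2: free probabilities.* A vertex is either free or covered by exactly one edge, so

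$$1=p_u+\Lambda\sum_zy_{uz}\,\mathbb E[\chi_u\chi_z].$$

By (16), replacing each $\mathbb E[\chi_u\chi_z]$ by $p_up_z$ changes the right side by at most $\Lambda\tau p_u$. Let $p_+$ and $p_-$ be the largest and smallest of the $p_u$. At vertices attaining these values we get

$$1\ge p_+(1-\Lambda\tau)+\Lambda p_+p_-,\qquad1\le p_-(1+\Lambda\tau+\Lambda p_+).$$

Eliminating $p_-$ gives

$$p_+(1+\Lambda\tau+\Lambda p_+)\le\frac{1+\Lambda\tau}{1-\Lambda\tau}.$$

The left side is increasing in $p_+$, so (12) implies $p_+\le p$.

*Step 3: concentration.* Define

$$W_u=1+3\Lambda\tau+\Lambda\sum_zy_{uz}\chi_z.$$

Step 2 gives $\mathbb EW_u\le M$. Using $y_{uz}y_{uz'}\le(y_{uz}^2+y_{uz'}^2)/2$, then (16) and $\mathrm{Var}\,\chi_z\le p$, we obtain

$$\mathrm{Var}\,W_u\le\Lambda^2\sum_zy_{uz}^2\sum_{z'}|\mathrm{Cov}(\chi_z,\chi_{z'})|\le2\Lambda^2\tau p=(\nu M)^2.$$

*Step 4: freeing $u$ and $v$.* Let $S^-$ be $S$ with its edges at $u$ and $v$ deleted. Fix a matching $N$ in which $u$ and $v$ are free. Any $S$ with $S^-=N$ arises from $N$ by adding at most one edge at $u$ and at most one at $v$, each ending at a vertex free in $N$. Hence $\Pr[S^-=N]=\pi(N)Q(N)$, where

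$$1\le Q(N)\le\Big(1+\Lambda\sum_zy_{uz}\chi_z(N)\Big)\Big(1+\Lambda\sum_zy_{vz}\chi_z(N)\Big).$$

Passing from $S$ to $S^-$ frees at most three vertices other than $u$, and likewise for $v$. So $Q(S^-)\le W_uW_v$. Since $\phi$ is nonnegative and nonincreasing,

$$\mathbb E[\chi_u\chi_v\phi(S)]=\mathbb E\Big[\frac{\phi(S^-)}{Q(S^-)}\Big]\ge\mathbb E\Big[\frac{\phi(S)}{W_uW_v}\Big].$$

The inequality of arithmetic and geometric means gives

$$\frac{M^2}{W_uW_v}\ge3-\frac{W_u+W_v}M.$$

The standard deviation of $\phi(S)$ is at most $b/2$. By Step 3, that of $W_u+W_v$ is at most $2\nu M$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\big[\phi(S)(W_u+W_v)\big]\le2M\,\mathbb E\phi(S)+\nu Mb.$$

Combining the last three displays,

$$\Lambda\,\mathbb E[\chi_u\chi_v\phi(S)]\ge\frac\Lambda{M^2}\big(\mathbb E\phi(S)-\nu b\big).\qquad∎$$
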